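# On the exceptional sets allowed in Hadamard's inversion theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonsmooth versions of Hadamard's inversion theorem, such as Uderzo's criterion via strict estimators, impose a uniform local invertibility condition at every point of $\mathbb R^n$. This paper studies the closed sets $E$ on which that condition can be waived. For continuous mappings, a nonempty $E$ can be neglected if and only if $n\ge3$ and $E$ is countable. For $n\ge2$ and $0<\alpha<1$, every closed set of Hausdorff dimension greater than $n\alpha$ carries a locally $\alpha$-Hölder counterexample. It is smooth outside the set, with uniformly bounded inverse derivative, yet it is neither injective nor open. The exponent $n\alpha$ is optimal. If $\mathcal H^{n\alpha}(E)=0$ and $E$ does not separate $\mathbb R^n$, a locally $\alpha$-Hölder mapping satisfying the condition outside $E$ is linearly open everywhere. If moreover $n\ge3$ and $E$ is a tame Cantor set or has zero length, the mapping has a Lipschitz continuous global inverse. In $\mathbb R^3$, the least dimension of a closed set that cannot be neglected for these mappings is $\min\{1,3\alpha\}$.

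**Keywords.** Global inversion; linear openness; strong regularity; removable set; Hausdorff dimension; branch set.

## 1. Introduction

Hadamard's theorem [5] states that a $\mathrm C^1$ mapping $f:\mathbb R^n\to\mathbb R^n$ with $\sup_x\|\mathrm Df(x)^{-1}\|<\infty$ is a global diffeomorphism. John [8] and Pourciau [14] showed that global invertibility does not depend on smoothness, and weaker forms of differentiability are still being studied (see [6]).

A purely metric version relies on the following notion. A mapping $f$ is *$\kappa^{-1}$-covering* if $\mathrm B[f(x);r/\kappa]\subseteq f(\mathrm B[x;r])$ for all $x\in\mathbb R^n$ and $r\geq0$.

**Theorem 1.1** (Arutyunov and Zhukovskiy [2]). *A continuous, locally injective and $\kappa^{-1}$-covering mapping $f:\mathbb R^n\to\mathbb R^n$ has a global inverse, which is Lipschitz continuous with constant $\kappa$.*

From this result Uderzo derived several criteria for continuous mappings that need not be locally Lipschitz. The central one is recalled below. In it, $\operatorname{lip}$ and $\operatorname{lop}$ denote the local Lipschitz modulus and the linear openness bound. Strong regularity means that the inverse has a single-valued Lipschitz localization.

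**Theorem 1.2** ([19, Theorem 2.15]). *Let $f:\mathbb R^n\to\mathbb R^n$ be continuous and let $\mu\ge0$. Suppose that:*

- *(i) for every $x$ there is a mapping $h_x$, strongly regular around $x$, with $h_x(x)=f(x)$ and $\operatorname{lip}(f-h_x;x)\le\mu$;*
- *(ii) $\sigma_f=\inf_x\operatorname{lop}(h_x;x)>\mu$.*

*Then $f$ has a global inverse, which is Lipschitz continuous with constant $(\sigma_f-\mu)^{-1}$.*

For a mapping that is smooth outside a small set, the difficulty in applying this theorem lies on that set. In [19, Example 2.17], for instance, the estimator $h_x$ at the non-Lipschitz point coincides with $f$ near that point. This raises the question of which sets of points need not be examined at all.

**Definition 1.3.** Let $E\subseteq\mathbb R^n$ be closed and let $\kappa>0$. A continuous mapping $f:\mathbb R^n\to\mathbb R^n$ satisfies *condition $(\mathrm H_\kappa)$ off $E$* if every $x\notin E$ has an open neighbourhood which $f$ maps homeomorphically onto an open ball, with a $\kappa$-Lipschitz inverse.

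The set $E$ is *removable* for a class of continuous mappings if, for every $\kappa>0$, each member of the class satisfying $(\mathrm H_\kappa)$ off $E$ is a bijection of $\mathbb R^n$ with a $\kappa$-Lipschitz inverse.

If the hypotheses of Theorem 1.2 are imposed only for $x\notin E$, they give $(\mathrm H_\kappa)$ off $E$ with $\kappa=(\sigma_f-\mu)^{-1}$, by [19, Propositions 2.5 and 2.14, Corollary 2.11]. Conversely, $(\mathrm H_\kappa)$ gives those hypotheses off $E$, with $h_x=f$ and $\mu=0$. Thus the removable sets are exactly the closed exceptional sets that Theorem 1.2 tolerates.

**Example 1.4.** The function $x\mapsto|x|$ on $\mathbb R$ and the winding mapping $z\mapsto z^2/|z|$, $0\mapsto0$, on $\mathbb C=\mathbb R^2$ are Lipschitz continuous and not injective. Both satisfy $(\mathrm H_1)$ off the origin. Hence, for $n\le2$, no nonempty set is removable, even for Lipschitz mappings. Taking the product of the winding mapping with the identity shows that an affine subspace of codimension two is never removable.

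Some exceptional sets have been treated before. Ruzhansky and Sugimoto [16] admit a singular point when $n\ge3$, and also a closed singular set under additional assumptions on its image. Li [10] considers isolated critical points of differentiable mappings. Truong and Pham [18] consider definable local homeomorphisms. For discrete open mappings, Martio, Rickman and Väisälä [12] proved that the image of a nonempty branch set has positive $\mathcal H^{n-2}$-measure. For $\alpha$-Hölder mappings, their general position argument reaches sets of dimension up to $(n-2)\alpha$. To the author's knowledge, neither a characterization of the removable sets nor a sharp Hölder threshold was available.

The present paper establishes the following facts about a nonempty closed set $E$.

- $E$ is removable for continuous mappings if and only if $n\ge3$ and $E$ is countable (Corollary 4.4). The substance of this statement is the necessity: every uncountable closed set, however thin, carries a counterexample.
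- Let $n\ge2$ and $0<\alpha<1$. If $\dim_HE>n\alpha$, the counterexample can be taken locally $\alpha$-Hölder (Theorem 4.3).
- If $n\ge2$, $\mathcal H^{n\alpha}(E)=0$ and $\mathbb R^n\setminus E$ is connected, then every locally $\alpha$-Hölder mapping satisfying $(\mathrm H_\kappa)$ off $E$ is $\kappa^{-1}$-covering (Corollary 2.2).
- If $n\ge3$, $\mathcal H^{n\alpha}(E)=0$, and $E$ is a tame Cantor set or has zero length, then $E$ is removable for locally $\alpha$-Hölder mappings (Theorem 3.3).

The counterexamples are $\mathrm C^\infty$ outside $E$. They therefore limit the classical theorem of Hadamard, and Theorem 1.2 even with affine estimators and $\mu=0$.

Section 2 deals with the covering property and Section 3 with injectivity. Section 4 contains the counterexamples and the resulting sharp statements. Section 5 records what remains open.

Throughout, $\mathrm B[x;r]$ and $\mathrm B(x;r)$ are the closed and open Euclidean balls. The symbols $\mathcal H^s$, $\dim_H$ and $\deg$ denote Hausdorff measure, Hausdorff dimension and Brouwer degree. A mapping is *discrete* if its fibres are discrete sets. Simply connected sets are understood to be connected. The letter $A$ denotes positive constants, which may change from line to line.

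## 2. Covering across an exceptional set

The first result propagates the covering property across $E$ with no loss in the constant. The use of the degree in Step 1 goes back to Titus and Young [17]. Their theorem assumes totally disconnected fibres and gives no metric estimate. Here both discreteness and the estimate come from slicing the graph of $f$ over $E$.

**Theorem 2.1** (Covering via a null graph). *Let $n\ge2$, let $E\subseteq\mathbb R^n$ be closed, and let $f:\mathbb R^n\to\mathbb R^n$ be continuous. Suppose that:*

- *(i) $f$ satisfies $(\mathrm H_\kappa)$ off $E$;*
- *(ii) $\mathbb R^n\setminus E$ is connected;*
- *(iii) the set $\Gamma=\{(x,f(x))\mid x\in E\}$ satisfies $\mathcal H^n(\Gamma)=0$.*

*Then:*

- *(t) $f$ is $\kappa^{-1}$-covering, and in particular open and onto;*
- *(tt) $f$ is discrete.*

*Proof.* **Step 1: the degree.** The sets $E$ and $f(E)$ are projections of $\Gamma$, so they are Lebesgue null. Hence $Y=\mathbb R^n\setminus f(E)$ is dense. So is $f^{-1}(Y)$, because $f$ is open on the dense open set $\mathbb R^n\setminus E$. For $y\in Y$ the fibre $f^{-1}(y)$ is closed and discrete, so
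$$
N(y;a,r)=\#\big(f^{-1}(y)\cap \mathrm B[a;r]\big)<\infty .
$$

Off $E$, the local index of $f$ is $\pm1$ and locally constant. By (ii), after composing $f$ with a reflection if necessary, one may assume that it equals $+1$. Thus, if $W$ is bounded and open and $y\notin f(\partial W)$, then
$$
\deg(f,W,y)=\#\big(f^{-1}(y')\cap W\big)\quad\text{for all }y'\in Y\text{ close to }y .
$$
In particular, the degree is nondecreasing with respect to $W$, whenever it is defined.

**Step 2: the distance to the $j$-th preimage.** Fix $a\in\mathbb R^n$ and an integer $j\ge1$. For each $y$, the set
$$
R(y)=\{\|x-a\|\mid f(x)=y\}
$$
is closed. Let $Y_a\supseteq Y$ be the set of those $y$ for which $R(y)$ has empty interior. For $y\in Y_a$ put
$$
\rho(y)=\inf\{r>0\mid r\notin R(y),\ \deg(f,\mathrm B(a;r),y)\ge j\}\in[0,\infty].
$$

Let $r>0$ with $r\notin R(y)$. By Step 1, the degree in this formula is at least $j$ if $r>\rho(y)$, and it is less than $j$ if $r<\rho(y)$. It remains defined and unchanged under small changes of $y$. Since such radii $r$ are dense, the function $\rho:Y_a\to[0,\infty]$ is continuous.

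By excision, the degree is constant on each interval of radii disjoint from $R(y)$. Therefore
$$
\rho(y)\in R(y)\quad\text{whenever }0<\rho(y)<\infty. \tag{2.1}
$$
Moreover, for $y\in Y$ and $r\ge0$,
$$
\rho(y)\le r\iff N(y;a,r)\ge j. \tag{2.2}
$$

**Step 3: a Lipschitz estimate for $\rho$.** Fix a unit vector $v$, and let $\Pi$ be the orthogonal projection onto $v^\perp$. By (iii), the Lipschitz mapping $(x,y)\mapsto(\Pi y,\|x-a\|)$ sends $\Gamma$ to a null subset of the $n$-dimensional space $v^\perp\times\mathbb R$. By Fubini's theorem, for almost every line $L$ parallel to $v$ the set
$$
R_L=\{\|x-a\|\mid x\in E,\ f(x)\in L\}
$$
is null. Fix such a line. Every fibre has at most countably many points outside $E$, so $L\subseteq Y_a$.

Let $y\in L$ satisfy $\rho(y)\in(0,\infty)\setminus R_L$. The claim is that
$$
|\rho(y')-\rho(y)|\le\kappa\|y'-y\|\quad\text{for all }y'\in L\text{ close to }y. \tag{2.3}
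$$
Suppose that this fails along a sequence $y_k\to y$ in $L$. By continuity and (2.1), for large $k$ one has $\rho(y_k)=\|x_k-a\|$ with $f(x_k)=y_k$. A subsequence of $(x_k)$ converges to a point $x$ with $f(x)=y$ and $\|x-a\|=\rho(y)$. Since $\rho(y)\notin R_L$, the point $x$ is not in $E$. Hypothesis (i) then gives $\|x_k-x\|\le\kappa\|y_k-y\|$ for large $k$ in the subsequence. This contradiction proves (2.3).

Let $I\subseteq L$ be a segment of length $|I|$, and put
$$
Z=\{y\in I\mid\rho(y)\in(0,\infty)\setminus R_L\}.
$$
Let $Z_m$ consist of those $y\in Z$ for which (2.3) holds whenever $\|y'-y\|\le1/m$. Cutting $I$ into pieces of length at most $1/m$ shows that $\rho(Z_m)$ has outer measure at most $\kappa|I|$. The sets $Z_m$ increase to $Z$, so the same bound holds for $\rho(Z)$.

Now $\rho(I)$ is an interval of $[0,\infty]$ contained in $\rho(Z)\cup R_L\cup\{0,\infty\}$. Its length is therefore at most $\kappa|I|$. Hence
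$$
\rho(y')\le\rho(y)+\kappa\|y'-y\|,\qquad\forall y,y'\in L.
$$

Any two points of $Y$ can be moved onto such a line, for a suitable $v$, by an arbitrarily small translation. Since $\rho$ is continuous on $Y_a$, the last inequality holds for all $y,y'\in Y$. As $a$ and $j$ were arbitrary, (2.2) yields
$$
N(y;a,r)\le N\big(y';a,r+\kappa\|y'-y\|\big),\qquad\forall y,y'\in Y,\ a\in\mathbb R^n,\ r\ge0. \tag{2.4}
$$

**Step 4: conclusion.** Apply (2.4) with $a\in f^{-1}(Y)$, $y=f(a)$ and $r=0$. It shows that each $y'\in Y$ has a preimage in $\mathrm B[a;\kappa\|y'-f(a)\|]$. By density and compactness, the same is true for all $a,y'\in\mathbb R^n$. This proves (t).

Let $x_1,\dots,x_m$ be distinct points of $f^{-1}(y)\cap\mathrm B[0;r]$, and fix $y_0\in Y$. By (t), each $y'\in Y$ close enough to $y$ has $m$ distinct preimages in $\mathrm B[0;r+1]$. By (2.4),
$$
m\le N\big(y_0;0,\,r+1+\kappa(\|y-y_0\|+1)\big)<\infty .
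$$
So every fibre meets every ball in a finite set, which proves (tt). ∎

**Corollary 2.2.** *Let $n\ge2$ and $0<\alpha\le1$. Let $E$ be a closed set with connected complement and $\mathcal H^{n\alpha}(E)=0$. Then every locally $\alpha$-Hölder mapping satisfying $(\mathrm H_\kappa)$ off $E$ is discrete and $\kappa^{-1}$-covering.*

*Proof.* The mapping $x\mapsto(x,f(x))$ is locally $\alpha$-Hölder, so it sends $\mathcal H^{n\alpha}$-null sets to $\mathcal H^n$-null sets. Theorem 2.1 applies. ∎

*Remark 1.* Hypothesis (ii) of Theorem 2.1 cannot be dropped, as the fold $x\mapsto(|x_1|,x_2,\dots,x_n)$ shows.

## 3. Global invertibility across an exceptional set

In view of Theorem 1.1, it remains to exclude branching of the kind seen in Example 1.4.

**Definition 3.1.** A closed set $E\subseteq\mathbb R^n$ is a *tame dust* if it is totally disconnected and each of its points has arbitrarily small open neighbourhoods $O$ such that $O\setminus E$ is simply connected.

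*Remark 2.* Let $n\ge3$, and let $E$ be closed with $\mathcal H^{n-2}(E)=0$. Then $E\times[0,1]^2$ is $\mathcal H^n$-null. Hence almost every translate of a given piecewise affine path or disc misses $E$. It follows that $O\setminus E$ is simply connected for every open ball $O$.

In particular, for $n\ge3$, every closed set with $\mathcal H^1(E)=0$ is a tame dust. The notion is invariant under homeomorphisms of $\mathbb R^n$. It therefore also includes all *tame Cantor sets*, that is, all images of the ternary Cantor set of a line under such homeomorphisms.

The *branch set* $B_f$ of a mapping $f$ is the closed set of points at which $f$ is not a local homeomorphism. Two classical facts are needed.

**(F1)** (See [20] and [15, Chapter I.4].) Let $f:\mathbb R^n\to\mathbb R^n$ be continuous, discrete and open. After composition with a reflection if necessary, its local index satisfies $i(x)\ge1$, with equality exactly off $B_f$.

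Given $x_0$, put $V_r=\mathrm B(f(x_0);r)$, and let $U_r$ be the component of $f^{-1}(V_r)$ containing $x_0$. For small $r$, the sets $U_r$ form a neighbourhood base at $x_0$ and $f:U_r\to V_r$ is proper. Moreover, $U_s=U_r\cap f^{-1}(V_s)$ for $s<r$, and
$$
\sum_{x\in U_r\cap f^{-1}(y)}i(x)=i(x_0),\qquad\forall y\in V_r. \tag{3.1}
$$

**(F2)** (P. A. Smith; see [3, Chapter V].) The fixed point set of a homeomorphism of prime period of a manifold is locally connected.

The next lemma is an auxiliary tool based on known ideas. Martio and Rickman [11] proved that a nonempty branch set in $\mathbb R^3$ has positive length. The use of Smith theory for normal branched coverings is described in [1].

**Lemma 3.2.** *Let $n\ge3$, and let $f:\mathbb R^n\to\mathbb R^n$ be continuous, discrete and open. If $B_f$ is contained in a tame dust $E$, then $B_f=\varnothing$.*

*Proof.* The set $E$ has topological dimension at most zero. It is therefore nowhere dense and separates no connected open set [7, Chapter IV].

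Suppose that $B_f\neq\varnothing$. Choose $x_0\in B_f$ whose index $k\ge2$ is minimal on $B_f$, and take $r$ as in (F1). By (3.1), each point of $B_f\cap U_r$ is the only preimage of its image in $U_r$. Thus
$$
f:U_r\setminus B_f\longrightarrow V_r\setminus f(B_f\cap U_r) \tag{3.2}
$$
is a proper local homeomorphism, and hence a covering projection with $k$ sheets.

Choose an open set $O$ with $x_0\in O\subseteq U_r$ and $O\setminus E$ simply connected. A loop in $O\setminus B_f$ can be cut into arcs lying in balls contained in $O\setminus B_f$. Within these balls it can be deformed off $E$. Hence $O\setminus B_f$ is simply connected as well.

Choose $s<r$ with $U_s\subseteq O$, and let $x,x'\in U_s\setminus B_f$ have the same image. Lifting $f|_{O\setminus B_f}$ through (3.2) gives a continuous mapping $g$ with $f\circ g=f$ and $g(x)=x'$. By (F1), $g$ sends the connected set $U_s\setminus B_f$ into itself. By uniqueness of lifts, interchanging $x$ and $x'$ produces its inverse on that set. The deck group of $f|_{U_s\setminus B_f}$ therefore has order $k$.

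Take an element $g$ of prime order in this group, and extend it by the identity on $B_f\cap U_s$. The extension is continuous, because $f:U_s\to V_s$ is proper and each point of $B_f\cap U_s$ is a whole fibre of this restriction. It is a homeomorphism of $U_s$ of prime period, with fixed point set $B_f\cap U_s$.

By (F2), this set is locally connected. Since it is also totally disconnected, it is discrete. So, for small $r$, the mapping (3.2) is a connected $k$-sheeted covering of a punctured ball. A punctured ball is simply connected when $n\ge3$, which contradicts $k\ge2$. ∎

**Theorem 3.3** (Global invertibility with an exceptional set). *Let $n\ge3$ and $0<\alpha\le1$. Let $f:\mathbb R^n\to\mathbb R^n$ be continuous and satisfy $(\mathrm H_\kappa)$ off a closed set $E$. Suppose that one of the following holds:*

- *(i) $E$ is countable;*
- *(ii) $f$ is locally $\alpha$-Hölder, $E$ is a tame dust, and $\mathcal H^{n\alpha}(E)=0$;*
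- *(iii) $f$ is locally $\alpha$-Hölder and $\mathcal H^{(n-2)\alpha}(E)=0$.*

*Then:*

- *(t) $f^{-1}:\mathbb R^n\to\mathbb R^n$ exists;*
- *(tt) $f^{-1}$ is Lipschitz continuous with constant $\kappa$.*

*Proof.* In each case $\mathbb R^n\setminus E$ is connected and the graph of $f$ over $E$ is $\mathcal H^n$-null. By Theorem 2.1, $f$ is discrete, open and $\kappa^{-1}$-covering. Clearly $B_f\subseteq E$.

In cases (i) and (ii), the set $E$ is a tame dust, so $B_f=\varnothing$ by Lemma 3.2. In case (iii), one has $\mathcal H^{n-2}(f(B_f))=0$. For a continuous discrete open mapping this forces $B_f=\varnothing$, by [12, Section 3]. Thus $f$ is locally injective, and Theorem 1.1 gives both assertions. ∎

## 4. Failure of invertibility on prescribed sets

The counterexamples are built in two stages. The first gives an explicit mapping singular on a product Cantor set. The second transfers the singularity into a prescribed set. Throughout the constructions, $n\ge2$.

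Fix $\beta\in(0,1)$ and put $\lambda=2^{-1/\beta}<1/2$. Let $C\subseteq[0,1]$ be the Cantor set satisfying $C=\lambda C\cup(1-\lambda+\lambda C)$, and put $K_\beta=C^n$. The natural covers by $2^{nk}$ cubes of side $\lambda^k$ show that $\mathcal H^{n\beta}(K_\beta)<\infty$.

Let $c:\mathbb R\to[0,1]$ be the Cantor function of $C$. It is nondecreasing, $\beta$-Hölder and locally constant off $C$, with $c(0)=0$ and $c(1)=1$. Since $c(\lambda^k)=2^{-k}$, one has $c(t)\ge t^\beta/2$ on $[0,1]$.

**Proposition 4.1** (The model mapping). *There is a locally $\beta$-Hölder mapping $F:\mathbb R^n\to\mathbb R^n$ such that:*

- *(t) $F$ is $\mathrm C^\infty$ off $K_\beta$, and $\|\mathrm DF(x)^{-1}\|\le4n$ for all $x\notin K_\beta$;*
- *(tt) $F$ is neither injective nor open.*

*Proof.* Put $e=(1,\dots,1)^\top$ and
$$
S=(2n-1)\,\mathrm{Id}-2ee^\top .
$$
This symmetric matrix has norm $2n-1$ and satisfies $Se=-e$. It is nevertheless positive definite on each coordinate hyperplane. Indeed, if $w$ has a zero coordinate, then $\langle e,w\rangle^2\le(n-1)\|w\|^2$, so
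$$
\langle Sw,w\rangle\ge\|w\|^2. \tag{4.1}
$$
The mapping $F$ will be a smoothing of $x\mapsto x+S(c(x_1),\dots,c(x_n))^\top$ away from $K_\beta$.

Let $0<\varepsilon\le1/(2n^{3/2})$ be a small number, to be fixed below. A suitably weighted series of bump functions gives a $\mathrm C^\infty$ function $\omega:\mathbb R^n\to[0,1]$ with zero set $K_\beta$ and $\|\nabla\omega\|\le\varepsilon$. The function $\delta=\omega^{1/\beta}$ is Lipschitz continuous, is smooth off $K_\beta$, and satisfies
$$
\delta(x)\le\varepsilon\operatorname{dist}(x,K_\beta),\qquad
\|\nabla\delta\|\le\frac{\varepsilon}{\beta}\,\delta^{1-\beta}. \tag{4.2}
$$
With a fixed smooth probability density $\eta$ supported in $[-1,1]$, define
$$
u(t,r)=\int c(t-rs)\,\eta(s)\,ds,\qquad c_i(x)=u(x_i,\delta(x)),
$$
$$
F(x)=x+S\,(c_1(x),\dots,c_n(x))^\top .
$$
Each $c_i$ is an average of uniformly $\beta$-Hölder functions. Hence $F$ is locally $\beta$-Hölder.

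*Proof of (t).* For $r>0$ the function $u$ is smooth, $\partial_tu\ge0$, and
$$
|\partial_ru(t,r)|=\frac1r\left|\int\big(c(t-rs)-c(t)\big)\,(s\eta(s))'\,ds\right|\le Ar^{\beta-1}.
$$
Combining this with (4.2), one finds for $x\notin K_\beta$
$$
\mathrm DF(x)=\mathrm{Id}+S\Delta+\mathcal E,\qquad\|\mathcal E\|\le A\varepsilon .
$$
Here $\Delta$ is the diagonal matrix with entries $\partial_tu(x_i,\delta(x))\ge0$, and $A$ depends only on $n$, $\beta$ and $\eta$. Fix $\varepsilon$ so that $A\varepsilon\le1/(4n)$.

For some index $i$ one has
$$
\operatorname{dist}(x_i,C)\ge\operatorname{dist}(x,K_\beta)/\sqrt n>\delta(x),
$$
and the corresponding entry of $\Delta$ vanishes. Given $v\in\mathbb R^n$, put $w=\Delta v$ and $z=v+Sw$. By (4.1),
$$
\langle z,w\rangle=\langle v,\Delta v\rangle+\langle Sw,w\rangle\ge\|w\|^2 .
$$
Thus $\|w\|\le\|z\|$, and $\|v\|\le\|z\|+(2n-1)\|w\|\le2n\|z\|$. It follows that
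$$
\|\mathrm DF(x)v\|\ge\|z\|-\frac{\|v\|}{4n}\ge\frac{\|v\|}{4n}.
$$

*Proof of (tt).* Both $0$ and $e$ belong to $K_\beta$, so $F(0)=0$ and $F(e)=e+Se=0$. Hence $F$ is not injective.

Next, observe that
$$
\langle e,F(x)\rangle=\sum_ix_i-\sum_ic_i(x).
$$
This is nonpositive if $\sum_ix_i\le0$. Otherwise, let $t=x_l>0$ be the largest coordinate of $x$. Then $\|x\|\le n^{3/2}t$, so $\delta(x)\le t/2$ by (4.2). For $x$ near $0$, one obtains
$$
c_l(x)\ge c(t/2)\ge t^\beta/4\ge nt\ge\sum_ix_i .
$$
Thus $F$ sends a neighbourhood of $0$ into the half-space $\{y\mid\langle e,y\rangle\le0\}$, whose boundary contains $F(0)$. So $F$ is not open. ∎

The second stage follows the classical method of matching two Cantor sets generation by generation, used by Gehring and Väisälä [4]. Here the matching must proceed at a variable pace, since the prescribed set has no homogeneity.

First describe $K_\beta$ by binary splittings. The box of generation $0$ is $[0,1]^n$. A box of generation $j=qn+i$, with $0\le i<n$, has its first $i$ sides of length $\lambda^{q+1}$ and the others of length $\lambda^q$. It produces two boxes of generation $j+1$, obtained by replacing its $(i+1)$-th side by one of the two end intervals of relative length $\lambda$.

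Extend every side of every box of generation $j$ at both ends by $\frac12(1-2\lambda)\lambda^{j/n}$, and call the resulting closed boxes *blocks*. A block of generation $j$ has sides comparable to $\lambda^{j/n}$. Its two successors are disjoint and lie in its interior.

A *cube tree* is a rooted tree of closed axis-parallel cubes in which each cube $Q$, of side $\ell(Q)$, contains $2^{d(Q)}$ children, where $d(Q)\geq0$ is an integer. It is required that, for some fixed $\nu>0$:

- the children of $Q$ have sides between $\nu\ell(Q)$ and $\ell(Q)/2$;
- they are at distance at least $\nu\ell(Q)$ from each other and from $\partial Q$.

Let $\mathcal Q_k$ be the family of cubes of depth $k$, and let $K'=\bigcap_k\bigcup\mathcal Q_k$ be the limit set. Let $j(Q)$ be the sum of $d$ over the strict ancestors of $Q$. Put
$$
t(Q)=\lambda^{j(Q)/n},\qquad
a_k=\max_{Q\in\mathcal Q_k}t(Q),\qquad
b_k=\max_{Q\in\mathcal Q_0\cup\dots\cup\mathcal Q_k}\frac{t(Q)}{\ell(Q)} .
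$$

**Proposition 4.2** (Stretching a cube tree onto $K_\beta$). *Given a cube tree, suppose that:*

- *(i) $a_k\to0$;*
- *(ii) $\inf_Qt(Q)/\ell(Q)>0$.*

*Then there is a homeomorphism $\phi$ of $\mathbb R^n$ such that:*

- *(t) $\phi(K')=K_\beta$, $\phi$ is $\mathrm C^\infty$ off $K'$, and $\phi^{-1}$ is Lipschitz continuous;*
- *(tt) $\|\phi(x)-\phi(x')\|\le A(a_k+b_k\|x-x'\|)$, with $A$ independent of $x$, $x'$ and $k$.*

*Proof.* Assign to each $Q$ a block $T(Q)$ of generation $j(Q)$, as follows. The root receives the block of generation $0$. The children of $Q$ are matched bijectively with the $2^{d(Q)}$ blocks of generation $j(Q)+d(Q)$ inside $T(Q)$. Let $\Lambda_Q$ be the affine mapping with positive diagonal linear part that sends $Q$ onto $T(Q)$.

The first task is to find diffeomorphisms $\Theta_Q:Q\to T(Q)$ which agree with $\Lambda_Q$ near $\partial Q$ and with $\Lambda_{Q'}$ near each child $Q'$, and which satisfy
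$$
\|\mathrm D\Theta_Q\|\le A\,\frac{t(Q)}{\ell(Q)},\qquad
\|(\mathrm D\Theta_Q)^{-1}\|\le A\,\frac{\ell(Q)}{t(Q)}, \tag{4.3}
$$
with $A$ independent of $Q$.

Normalize both $Q$ and $T(Q)$ to the unit cube. The children and their blocks become two labelled configurations of $N\le\nu^{-n}$ disjoint axis-parallel boxes in the open unit cube. Any such configuration can be carried to a fixed reference configuration by a compactly supported diffeomorphism of the open cube that is affine, with positive diagonal linear part, near each box. To obtain it, shrink the boxes to tiny cubes, translate these to the reference centres, and expand them. The translation is possible because the space of $N$-tuples of distinct points of the open cube is path connected for $n\ge2$. Each step is the flow of a cut-off affine vector field.

A diffeomorphism that serves for one configuration also serves for all nearby ones, after composition with $\mathrm C^1$-small cut-off affine corrections. The configurations of children range over a compact set, by the definition of a cube tree. Only finitely many normalized configurations of blocks occur. Compactness therefore gives uniform bounds for the derivatives and their inverses. Undoing the normalization gives (4.3).

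Let $\phi_0$ be the affine mapping attached to the root. Obtain $\phi_{k+1}$ from $\phi_k$ by replacing it with $\Theta_Q$ on each $Q\in\mathcal Q_k$. By induction, $\phi_k$ is a diffeomorphism of $\mathbb R^n$ that equals $\Lambda_Q$ near each $Q\in\mathcal Q_k$. By (4.3) and (ii),
$$
A^{-1}\|x-x'\|\le\|\phi_k(x)-\phi_k(x')\|\le Ab_k\|x-x'\|. \tag{4.4}
$$

For $l\ge k$, the mapping $\phi_l$ agrees with $\phi_k$ off $\bigcup\mathcal Q_k$ and sends each $Q\in\mathcal Q_k$ onto $T(Q)$. Hence $\sup\|\phi_l-\phi_k\|\le Aa_k$. By (i), the sequence converges uniformly to a continuous mapping $\phi$. This mapping satisfies (tt) and the lower bound in (4.4). Its range is closed by that bound and open by invariance of domain. So $\phi$ is a homeomorphism of $\mathbb R^n$ with Lipschitz inverse.

The sequence $(\phi_k)$ is locally eventually constant off $K'$, so $\phi$ is smooth there. Finally, the blocks $\phi(Q)=T(Q)$, for $Q\in\mathcal Q_k$, cover $K_\beta$. Each of them meets $K_\beta$, and their diameters tend to zero. Hence $\phi(K')=K_\beta$. ∎

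The main result can now be proved. Its Hölder part is related to a theorem of Keleti, Máthé and Zindulka [9], from which it follows that a compact set of dimension greater than $n\alpha$ has an $\alpha$-Hölder mapping onto $[0,1]^n$. Here the stretching must in addition be carried out by an expanding homeomorphism of the ambient space.

**Theorem 4.3** (Counterexamples on prescribed sets). *Let $n\ge2$, and let $E\subseteq\mathbb R^n$ be closed and uncountable. Then there are a Cantor set $K'\subseteq E$ and a continuous mapping $f:\mathbb R^n\to\mathbb R^n$ such that:*

- *(t) $f$ is $\mathrm C^\infty$ off $K'$, and $\|\mathrm Df(x)^{-1}\|\le1$ for all $x\notin K'$;*
- *(tt) $f$ is neither injective nor open.*

*If $0<\alpha<1$ and $\dim_HE>n\alpha$, then $f$ can be chosen locally $\alpha$-Hölder.*

*Proof.* Suppose that, for some $\beta$, a cube tree satisfies the hypotheses of Proposition 4.2 and has limit set in $E$. By Proposition 4.1, a large constant multiple $f$ of $F\circ\phi$ then satisfies (t) and (tt). It remains to construct suitable trees.

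**The continuous case.** Fix any $\beta\in(0,1)$ and a nonempty perfect set $P\subseteq E$. As the root, take a cube of side $1$ centred at a point of $P$. Let $Q$ have centre $p\in P$ and side $\ell$.

- If some $q\in P$ satisfies $\ell/16<\|p-q\|_\infty\le\ell/4$, give $Q$ two children of side $\lambda\ell/32$, centred at $p$ and $q$.
- Otherwise, give $Q$ one child of side $\ell/4$, centred at $p$.

This defines a cube tree with $\nu=\lambda/32$ and $K'\subseteq P$. If a branch eventually stopped splitting, its final centre would be isolated in $P$. Thus $j(Q)\to\infty$ along every branch, and König's lemma gives $a_k\to0$. Also $\ell(Q)\le\lambda^{j(Q)}\le t(Q)$. So Proposition 4.2 applies.

**The Hölder case.** Choose $s$ with $n\alpha<s<\dim_HE$. By Frostman's lemma [13, Theorem 8.8], there is a probability measure $\xi$ carried by $E$ such that $\xi(I)\le A\ell(I)^s$ for every cube $I$. After restriction, normalization and translation, one may assume that $\xi$ is carried by $[0,1)^n$.

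Choose an integer $m\ge2$ so large that the numbers
$$
M=2^m,\qquad L=2^nnm,\qquad\beta=1-\frac1m
$$
satisfy $L\le M^{s-n\alpha}$ and $\beta>\alpha$.

Starting from $[0,1)^n$, select half-open $M$-adic cubes of positive measure as follows. Let $I$ be a selected cube. Divide its $M^n$ subcubes into $2^n$ classes according to the parities of their integer coordinates. Some class has measure at least $2^{-n}\xi(I)$. Let $p_1\ge p_2\ge\cdots$ be the measures of its $2^{n(m-1)}$ members. Then
$$
2^{-n}\xi(I)\le\sum_ip_i\le\sum_{d=0}^{n(m-1)}2^dp_{2^d}.
$$
The last sum has at most $nm$ terms. Hence some $d\le n(m-1)$ satisfies $p_{2^d}\ge2^{-d}\xi(I)/L$. Select the first $2^d$ members of the class as the children of $I$.

Replace each selected cube $I$ of side $M^{-k}$ by the concentric closed cube $Q$ of side $\frac32M^{-k}$. Because siblings belong to one parity class and $M\geq4$, this gives a cube tree with $\nu=1/(3M)$. Every cube meets $E$, so $K'\subseteq E$.

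For $Q\in\mathcal Q_k$, the construction gives
$$
2^{-j(Q)}L^{-k}\le\xi(I)\le AM^{-ks},\qquad j(Q)\le kn(m-1)=knm\beta .
$$
The first chain of inequalities implies $2^{-j(Q)}\le AM^{-kn\alpha}$. Put $\gamma=\alpha/\beta<1$. Since $t(Q)=2^{-j(Q)/(n\beta)}$, one obtains
$$
M^{-k}\le t(Q)\le AM^{-k\gamma}.
$$
Thus Proposition 4.2 applies, with $a_k\le AM^{-k\gamma}$ and $b_k\le AM^{k(1-\gamma)}$.

If $0<\|x-x'\|\le1$, choose $k$ with $M^{-k-1}<\|x-x'\|\le M^{-k}$. Proposition 4.2(tt) gives $\|\phi(x)-\phi(x')\|\le A\|x-x'\|^\gamma$. Therefore $F\circ\phi$ is locally Hölder with exponent $\beta\gamma=\alpha$. ∎

**Corollary 4.4** (Removable sets for continuous mappings). *A nonempty closed set $E\subseteq\mathbb R^n$ is removable for continuous mappings if and only if $n\ge3$ and $E$ is countable.*

*Proof.* Sufficiency is Theorem 3.3(i). Necessity follows from Example 1.4 when $n\le2$, and from Theorem 4.3 when $n\ge3$. ∎

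**Corollary 4.5** (The critical dimension for Hölder mappings). *Let $n\ge3$ and $0<\alpha<1$. For the class of locally $\alpha$-Hölder mappings, the following hold.*

- *(a) No closed set with $\dim_HE>n\alpha$ is removable.*
- *(b) Every tame dust with $\mathcal H^{n\alpha}(E)=0$ is removable, whereas some tame dust with $\mathcal H^{n\alpha}(E)<\infty$ is not.*
- *(c) If $\alpha\le1/n$, every closed set with $\mathcal H^{n\alpha}(E)=0$ is removable.*
- *(d) If $n=3$ and $s=\min\{1,3\alpha\}$, every closed set with $\mathcal H^s(E)=0$ is removable, whereas some closed set of locally finite $\mathcal H^s$-measure is not.*

*Proof.* Assertion (a) follows from Theorem 4.3.

The first half of (b) is Theorem 3.3(ii). For the second half, take $E=K_\alpha$, which is not removable by Proposition 4.1. To see that $K_\alpha$ is a tame dust, apply the construction of the continuous case above, with $\beta=\alpha$, to a perfect set of zero length. It exhibits $K_\alpha$ as the image of a closed set of zero length under a homeomorphism of $\mathbb R^n$, so Remark 2 applies.

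The null sets in (c) and (d) have zero length, so they are tame dusts and (b) applies. For the last assertion of (d), take $K_\alpha$ if $\alpha\le1/3$, and the line of Example 1.4 otherwise. ∎

## 5. Conclusions

For continuous mappings, the requirement "for every $x$" in Theorem 1.2 can be waived on exactly the countable closed sets when $n\ge3$, and on no nonempty closed set when $n\le2$.

For locally $\alpha$-Hölder mappings with $0<\alpha<1$, the number $n\alpha$ is the critical dimension for two problems. One is the covering property across nonseparating closed sets, for $n\ge2$. The other is global invertibility across tame dusts, for $n\ge3$. In both, every set of smaller dimension can be neglected and no set of larger dimension can.

Two questions are not settled here. The first concerns general sets of dimension exactly $n\alpha$ and positive $\mathcal H^{n\alpha}$-measure. The second concerns $n\ge4$ and $1/n<\alpha<1$, with no topological assumption on $E$. In that range, the results above only place the infimum of the dimensions of nonremovable closed sets between $\max\{1,(n-2)\alpha\}$ and $\min\{n\alpha,n-2\}$.
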